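# Randomly Phased Algorithm for Linear Contextual Bandits: Minimax Regret with One Linear Optimization per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for the linear contextual bandit problem that attains the minimax regret by maximizing one linear function over the arms in each round. When the arms change over time, Thompson sampling is equally cheap but its regret bound has an extra factor $\sqrt d$. The phased algorithms that remove this factor inspect every arm. Our algorithm assigns each round to a phase at random, and each phase acts on the estimate of one other phase. With $T$ rounds and $K\le\infty$ arms in $\mathbb R^d$ chosen by an oblivious adversary, its expected regret is $O(\sqrt{dT\log T\min\{\log K,d\}})$, which matches the known lower bound. It needs neither $T$ nor $K$, and it changes its policy $O(d\log T)$ times, which we show is optimal. We also prove that obliviousness is necessary. Against an adaptive adversary, every algorithm that sees the current arms only through polynomially many linear optimizations pays the extra $\sqrt d$, up to logarithmic factors.

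## 1 Introduction

In a linear contextual bandit, a learner repeatedly chooses one of several arms, each described by a $d$-dimensional context vector. The reward is a noisy value of an unknown linear function of the chosen context. Performance is measured by the regret, the total expected reward lost against the best arm of each round. In many applications the arms are paths, matchings or items of a large catalogue. They cannot be listed in every round, but a linear function can be maximized over them.

For $K\le 2^{d/2}$ arms and $T\ge d(\log_2K)^{1+\epsilon}$ rounds, Li et al. (2019) proved that the minimax regret is $\Omega(\sqrt{dT\log K\log(T/d)})$. The phased algorithms of Auer (2002), Chu et al. (2011) and Li et al. (2019) nearly attain this rate. They split the data so that the arms of a phase do not depend on its rewards. They then eliminate arms by computing a confidence interval for each one.

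Simpler algorithms give up this independence and pay a factor $\sqrt d$. OFUL (Abbasi-Yadkori et al., 2011) has a regret bound of $\tilde O(d\sqrt T)$ however small $K$ is, and its index is nonlinear in the context. Linear Thompson sampling (Agrawal & Goyal, 2013) needs one linear optimization per round, and its bound is $\tilde O(d\sqrt{T\min\{\log K,d\}})$.

Anonymous (n.d.) sought a simple algorithm that keeps the independence, ignores the horizon and seldom updates. In their AP-UCB, phases are consecutive and each one maximizes a single index built from the preceding phase. When that phase does not cover the new contexts well enough, AP-UCB reverts to Rarely Switching OFUL. Its regret bound is $O(d^\alpha\sqrt{T\log T(\log K+\log T)})$, where $\alpha\in[\frac12,1]$ depends on how often this happens.

In this paper we show that one phase of data is always enough, after two changes. First, the phases are interleaved at random, so that each sees a representative sample of the contexts. Second, a phase borrows only its point estimate, and explores according to its own Gram matrix. The exploration can then be a Gaussian perturbation whose multiplier does not depend on $d$, $K$ or $T$.

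### 1.1 Related works

The closest result is that of Gopalan (2026), who obtains regret $O(d\sqrt T)$ with one linear optimization per round on a fixed compact arm set. Abeille et al. (2025) obtain $\tilde O(d\sqrt T)$ for randomized exploration on a fixed set that is smooth and strongly convex. We allow the set to change arbitrarily, and we also obtain the optimal dependence on $K$.

For changing sets, Hamidi & Bayati (2020) showed that standard Thompson sampling can fail unless its variance is inflated with $d$. Feel-Good Thompson sampling (Zhang, 2022) has regret $\tilde O(d\sqrt T)$, but it samples from a non-Gaussian law involving all past arm sets. Jin (2026) determined the minimax regret against adaptive adversaries, up to logarithmic factors, when computation is unrestricted.

Ruan et al. (2021) attain the minimax regret up to logarithmic factors with $O(d\log d\log T)$ policy switches. They show that $\Omega(d\log T/\log(d\log T))$ switches are needed for this.

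Several of our ingredients have precedents. Exploration driven by a Gram matrix alone is used for i.i.d. contexts by Zanette et al. (2021) and Yu & Oh (2026). Our recursion over phases resembles the induction over epochs of Agarwal et al. (2014) and Simchi-Levi & Xu (2022), also for i.i.d. contexts. Lykouris et al. (2018) assign rounds to layers at random to resist corruption. Abeille & Lazaric (2017) analyze Thompson sampling through the convexity of the optimal value.

### 1.2 Contributions

- We propose Randomly Phased Thompson Sampling (RP-TS). To our knowledge it is the first algorithm with minimax regret on changing arm sets that is efficient given a linear optimization oracle (Theorem 4.1).
- We prove that the extra $\sqrt d$ of Thompson sampling is unavoidable for such algorithms once the adversary is adaptive (Theorem 5.1).
- A UCB variant satisfies the high-probability bound of AP-UCB with $\alpha=\frac12$ on every context sequence (Theorem 4.3). Consecutive phases that use only the preceding estimate suffer regret $\Omega(T^{2/3})$ (Theorem 5.2).
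- RP-TS changes its policy $O(d\log T)$ times. Every algorithm within a constant factor of the minimax regret needs this many changes (Lemma 4.2 and Theorem 5.3).

## 2 Problem formulation

At time $t$ the learner is offered a set $\mathcal B_t\subset\mathbb R^d$ of at most $K$ context vectors, which we identify with the arms. We allow $K=\infty$, meaning any nonempty compact set. The learner pulls $x_t\in\mathcal B_t$ and observes a reward $r_t$. We assume the following.

**A1. Linear reward.** $r_t=x_t^T\mu+\eta_t$ for an unknown $\mu\in\mathbb R^d$.

**A2. Bounded norms.** $\|\mu\|_2\le1$, and $\|b\|_2\le1$ for all $b\in\mathcal B_t$.

**A3. Independent sub-Gaussian errors.** $\eta_t=f_t(x_t,\omega_t)$, where $\omega_1,\omega_2,\dots$ are independent of each other and of the learner's randomization. For a known $R>0$, all $b\in\mathcal B_t$ and all $\lambda\in\mathbb R$,
$$\mathbb E\exp(\lambda f_t(b,\omega_t))\le\exp(\lambda^2R^2/2).$$

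**A4. Oblivious adversary.** The sets $\mathcal B_1,\mathcal B_2,\dots$ are fixed before the interaction. They may depend on $\mu$ and on the learner's code.

Assumption A3 lets the error distribution depend on the arm, as it does for Bernoulli rewards. The learner does not see future contexts. Ties are broken by a fixed measurable rule.

Let $b_t^*$ maximize $b^T\mu$ over $\mathcal B_t$, and let $\Delta_t(b)=(b_t^*-b)^T\mu$. The regret is $R(T)=\sum_{t=1}^T\Delta_t(x_t)$. We write $\|b\|_A=\sqrt{b^TAb}$ and
$$\sigma=\max\{4R,2\},\qquad \Gamma=d\log(1+T/d),\qquad L=\min\{2\log(eK),d\}.$$

## 3 Proposed method

The method has phases $m=0,1,2,\dots$, which become rarer as $m$ grows. Phase $m$ obeys two rules:

(B1) its estimate of $\mu$ comes from phase $m+1$ only;

(B2) its exploration is determined by its own Gram matrix.

Section 3.1 describes what independence gives us. Section 3.2 specifies when phases are switched and estimates refreshed. Section 3.3 states the algorithm.

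### 3.1 Parameter estimation

For a set of rounds $\mathcal T$, the ridge estimator is
$$\hat\mu=B^{-1}\sum_{\tau\in\mathcal T}x_\tau r_\tau,\qquad B=I_d+\sum_{\tau\in\mathcal T}x_\tau x_\tau^T.$$
Phased algorithms normally use independence to build a confidence interval for each arm. We use it to compare the whole error vector with a Gaussian vector.

**Lemma 3.1.** *Suppose that $\mathcal T$ and the $x_\tau$ are fixed, and that the errors are independent and $R$-sub-Gaussian. Let $Z\sim N(0,I_d)$. For every convex Lipschitz function $h:\mathbb R^d\to\mathbb R$,*
$$\mathbb E\big[h(\hat\mu-\mu)+h(\mu-\hat\mu)\big]\le2\,\mathbb E\,h(\sigma B^{-1/2}Z).$$

### 3.2 Phase-switching condition

For $m\ge0$ define
$$c_m=\exp\big((5/4)^m\big),\qquad p_m=\frac{c_m^{-4}}{\sum_{i\ge0}c_i^{-4}},\qquad\gamma_m=c_m^{5/8}.$$
The phase $J_t$ of round $t$ is drawn independently, with $\mathbb P(J_t=m)=p_m$. The analysis uses the numbers $u_m=\sqrt{2c_m/p_m}\ge1$, which satisfy
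$$u_{m+1}=\gamma_mu_m,\qquad\sum_{m\ge0}p_mu_{m+1}\le23.\tag{1}$$

Phase $m$ keeps a running Gram matrix $V_m$ and a frozen pair $(B_m,\hat\mu_m)$. Decisions use only frozen pairs. The pair is refreshed when
$$\mathrm{trace}(B_m^{-1}V_m)-d>c_m\log\det(B_m^{-1}V_m).\tag{2}$$
AP-UCB imposes a trace condition and a determinant condition separately, and they can conflict. Condition (2) compares the two quantities directly. Let $B_m(t)$ and $\hat\mu_m(t)$ denote the frozen pair at the start of round $t$.

**Lemma 3.2.** *In the first $T$ rounds, phase $m$ is refreshed at most $\Gamma/\log c_m$ times, and*
$$\sum_{t\le T:\,J_t=m}\|x_t\|^2_{B_m(t)^{-1}}\le2c_m\Gamma.$$

### 3.3 Algorithm

**Algorithm 1** RP-TS

1. Input: $R$.
2. Set $V_m=B_m=I_d$ and $y_m=\hat\mu_m=0$ for all $m\ge0$. A phase is stored only once it is used.
3. For $t=1,2,\dots$:
   - Draw $m=J_t$ and, independently, $Z_t\sim N(0,I_d)$.
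   - Set $\tilde\mu_t=\hat\mu_{m+1}+4\sigma\gamma_mB_m^{-1/2}Z_t$.
   - Pull $x_t=\mathrm{argmax}_{b\in\mathcal B_t}\,b^T\tilde\mu_t$ and observe $r_t$.
   - Update $V_m\leftarrow V_m+x_tx_t^T$ and $y_m\leftarrow y_m+x_tr_t$.
   - If (2) holds, set $B_m\leftarrow V_m$ and $\hat\mu_m\leftarrow V_m^{-1}y_m$.

The perturbation can be sampled from a Cholesky factor maintained by rank-one updates. A round therefore costs one linear optimization and $O(d^2)$ further operations.

Information flows only from rarer phases to more frequent ones. Let $\mathcal G_m$ be the $\sigma$-field generated by all $(J_t,Z_t)$ and by the $\omega_t$ of the rounds with $J_t>m$.

**Lemma 3.3.** *The rounds, arms and refresh times of phase $m$ are $\mathcal G_m$-measurable. Given $\mathcal G_m$, its errors are independent and $R$-sub-Gaussian.*

## 4 Regret analysis

Our main theorem bounds the regret of one algorithm for every horizon and every number of arms.

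**Theorem 4.1. Regret of RP-TS.** *Under A1–A4, for all $T\ge1$ and $2\le K\le\infty$,*
$$\mathbb E R(T)\le368\,\sigma\sqrt{TL\Gamma}=O\Big(\sigma\sqrt{dT\log(1+T/d)\min\{\log K,d\}}\Big).$$

For constant $R$ this matches the lower bound of Li et al. (2019). For arbitrary compact arm sets it gives $O(d\sqrt{T\log T})$, which is optimal for $T\ge d^3$ by the same lower bound.

*A sketch of proof.* Define
$$h_t(v)=\max_{b\in\mathcal B_t}\big\{(b-b_t^*)^Tv-\Delta_t(b)\big\}.\tag{3}$$
This convex function measures how far an error $v$ in the parameter can lift some arm above the best one. Let $D_m$ be the expected sum over all rounds of $h_t$, evaluated at plus and minus twice the estimation error of phase $m$.

The regret of the rule of phase $m$ is at most $2G_m+D_{m+1}$, where $G_m$ is the total expected perturbation of the arms it selects. Phase $m$ actually pulls its arm with probability $p_m$, so Lemma 3.2 gives $G_m\le u_{m+1}S$ with $S=4\sigma\sqrt{TL\Gamma}$.

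By Lemma 3.1, the estimation error of phase $m$ is dominated by a fraction of its own perturbation. Convexity then yields
$$\gamma_mD_m\le G_m+\tfrac12D_{m+1}.$$
Errors inherited from rarer phases therefore shrink geometrically, and $D_m\le2u_mS$. Averaging over the phases with (1) gives the theorem. □

Between two refreshes RP-TS follows a fixed randomized policy. The next lemma bounds the number of these consecutive time intervals.

**Lemma 4.2.** *In $T$ rounds RP-TS makes at most $5d\log(1+T/d)$ refreshes. The expected number of phases it stores is $O(\log\log T)$.*

When the arms can be listed, the perturbation may be replaced by a bonus. Let RP-UCB be Algorithm 1 with the arm rule
$$x_t=\mathrm{argmax}_{b\in\mathcal B_t}\big\{b^T\hat\mu_{m+1}+4\gamma_m\beta_t\|b\|_{B_m^{-1}}\big\},\qquad\beta_t=1+R\sqrt{2\log(4Kt^3/\delta)}.$$
Lemmas 3.2, 3.3 and 4.2 hold for it with the same proofs.

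**Theorem 4.3. Regret of RP-UCB.** *Under A1–A4 with $K<\infty$ and $\delta\in(0,1)$, with probability at least $1-3\delta$, for all $T\ge1$,*
$$R(T)\le1100\,\beta_T\sqrt{T\big(\Gamma+\log(2/\delta)\big)}+2\log(1/\delta).$$

Complete proofs of all results are in the Appendix.

## 5 Lower bounds

We now show that obliviousness, interleaving and the number of updates are each needed. All errors in this section are i.i.d. $N(0,1)$.

A *$Q$-call algorithm* sees $\mathcal B_t$ only during round $t$, and only through an oracle that maps $v$ to a maximizer of $b^Tv$ over $\mathcal B_t$. It makes at most $Q$ calls per round and pulls one of the returned arms. Its other computation is unrestricted. An *adaptive adversary* may choose $\mathcal B_t$ using $\mu$ and the past arms and rewards.

**Theorem 5.1. Adaptive adversaries.** *Let $1\le k\le d$ be an integer, $K\ge(5ed/k)^k+1$ and $\Lambda=\log(200QT)$. Suppose $T\ge200d^2k$ and $d\ge1024\Lambda\log(14d)$. For every $Q$-call algorithm there are a parameter and an adaptive adversary satisfying A1–A3 such that*
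$$\mathbb ER(T)\ge d\sqrt{\frac{kT}{512\,\Lambda}}.$$

Taking $k=d$ gives $\Omega(d^{3/2}\sqrt{T/\log(QT)})$, although OFUL attains $\tilde O(d\sqrt T)$ with full access to the arms.

More generally, let $d$ be large and $K\ge14d+1$, and let $Q$ and $T\ge200d^3$ be polynomial in $d$. The largest admissible $k$ is $\Omega(L/\log d)$, and the bound of Agrawal & Goyal (2013) holds for adaptive adversaries. Up to logarithmic factors in $d$, the optimal regret of $Q$-call algorithms is therefore
$$\sqrt{dTL}\ \text{ against oblivious adversaries},\qquad d\sqrt{TL}\ \text{ against adaptive adversaries}.$$

Next, let the *design information* consist of the whole context sequence, the algorithm's random seed and the matrices $x_\tau x_\tau^T$ of past pulls. An algorithm is *consecutively phased* if:

- its phases are intervals whose ends depend only on the design information;
- each arm depends only on the design information and on the sum $\sum x_\tau r_\tau$ over the preceding phase.

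This covers the phase-wise UCB of Anonymous (n.d., Algorithm 1) with any switching condition on the Gram matrices. It does not cover the fallback of AP-UCB, which pools all data.

**Theorem 5.2. Consecutive phases.** *Let $d=4$ and $K=2$. Every consecutively phased algorithm has $\mathbb ER(T)\ge T^{2/3}/10$ on some instance satisfying A1–A4.*

Finally, a *policy* maps an arm set to a distribution on it. An algorithm draws its arms independently from its current policy, and may *switch* policies at any time using everything observed so far.

**Theorem 5.3. Number of switches.** *For every $A>0$ there are $c,T_0>0$ such that the following holds for $K=2$, $d\ge2$ and $T\ge\max\{d^3,T_0\}$. If $\mathbb ER(T)\le A\sqrt{dT\log T}$ on all instances satisfying A1–A4, then on some instance the expected number of switches is at least $c\,d\log T$.*

## 6 Concluding remarks

Random phases give the minimax regret with one linear optimization per round, without knowledge of the horizon, and with the optimal order of policy switches. For algorithms that use only this oracle, the extra $\sqrt d$ can be removed against an oblivious adversary and cannot be removed against an adaptive one.

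Our constants are not optimized, and we have not evaluated the method empirically. Theorem 5.1 leaves open whether oracle access to past arm sets would help.

## Broader Impact

This work is theoretical and uses no data. We see no risks beyond those common to automated decision systems.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. In *Artificial Intelligence and Statistics*, 2017.

M. Abeille, D. Janz, and C. Pike-Burke. When and why randomised exploration works (in linear bandits). In *Algorithmic Learning Theory*, 2025.

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *International Conference on Machine Learning*, 2014.

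S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. In *International Conference on Machine Learning*, 2013. Revised version, arXiv:1209.3352.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *Artificial Intelligence and Statistics*, 2011.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

N. Hamidi and M. Bayati. On worst-case regret of linear Thompson sampling. arXiv:2006.06790, 2020.

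T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *Conference on Learning Theory*, 2019.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *Symposium on Theory of Computing*, 2018.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In *Symposium on Theory of Computing*, 2021.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.

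A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. In *Advances in Neural Information Processing Systems*, 2021.

T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

## A Appendix

### A.1 Proofs

#### A.1.1 Preliminaries

The following two facts are standard. We prove them to make the constants explicit.

**Lemma A.1.1.** *If $\eta$ is $R$-sub-Gaussian and $\zeta\sim N(0,1)$, then $\mathbb Ef(\eta)\le\mathbb Ef(4R\zeta)$ for every convex Lipschitz $f:\mathbb R\to\mathbb R$.*

*Proof.* By scaling, take $R=1$. Both variables have mean zero. It therefore suffices to show $\mathbb E(\eta-x)_+\le\mathbb E(4\zeta-x)_+$ for all $x$ (Shaked & Shanthikumar, 2007, Section 3.A). A centered $X$ satisfies $\mathbb E(X-x)_+=-x+\mathbb E(-X+x)_+$, and $-\eta$ is also sub-Gaussian. So we may assume $x\ge0$.

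The inequality $y_+\le e^{\lambda y-1}/\lambda$ with $\lambda=x+1$ gives
$$\mathbb E(\eta-x)_+\le e^{\lambda^2/2-\lambda x-1}=e^{-1/2}e^{-x^2/2}.$$
Since $(x/4+v)^2/2\le x^2/16+v^2$,
$$\mathbb E(4\zeta-x)_+=\frac4{\sqrt{2\pi}}\int_0^\infty ve^{-(x/4+v)^2/2}dv\ge\sqrt{2/\pi}\,e^{-x^2/16}.$$
The claim follows from $\sqrt{2/\pi}>e^{-1/2}$. □

**Lemma A.1.2.** *Let $X_t\in[0,1]$ be adapted to a filtration, with conditional means $\bar X_t$ given the past. Each of the following holds for all $T$ with probability at least $1-\delta$:*
$$\sum_{t\le T}\bar X_t\le2\sum_{t\le T}X_t+2\log(1/\delta),\qquad\sum_{t\le T}X_t\le2\sum_{t\le T}\bar X_t+\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Thus $\exp\sum_t(\bar X_t/2-X_t)$ and $\exp\sum_t(X_t-2\bar X_t)$ are supermartingales. Apply Ville's maximal inequality. □

*Proof of (1).* Let $N=\sum_ic_i^{-4}\ge e^{-4}$. Then $u_m=\sqrt{2N}c_m^{5/2}$ and $c_{m+1}=c_m^{5/4}$, which gives $u_{m+1}=\gamma_mu_m$. Since $(5/4)^m\ge1+m/4$,
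$$\sum_mp_mu_{m+1}=\sqrt{2/N}\sum_mc_m^{-7/8}\le\frac{\sqrt2\,e^2\,e^{-7/8}}{1-e^{-7/32}}<23.\qquad\square$$

#### A.1.2 Proofs of Lemmas 3.1–3.3 and 4.2

*Proof of Lemma 3.1.* For $s\in\{-1,1\}$,
$$s(\hat\mu-\mu)=B^{-1}\Big(\sum_\tau x_\tau s\eta_\tau-s\mu\Big).$$
Let $\zeta_0$ and the $\zeta_\tau$ be independent standard Gaussians. By Lemma A.1.1, replacing each $s\eta_\tau$ in turn by $4R\zeta_\tau$ does not decrease the expectation of $h$.

Now average over a uniform $s$. A uniform sign is the conditional expectation of $\sqrt{\pi/2}\,\zeta_0$ given the sign of $\zeta_0$. By Jensen's inequality, replacing $s\mu$ by $\sqrt{\pi/2}\,\zeta_0\mu$ does not decrease the expectation either.

The resulting vector is a centered Gaussian with covariance
$$B^{-1}\big(16R^2(B-I_d)+\tfrac\pi2\mu\mu^T\big)B^{-1}\preceq\sigma^2B^{-1}.$$
Add an independent centered Gaussian that makes up the difference, and apply Jensen's inequality once more. □

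*Proof of Lemma 3.2.* Split the rounds of phase $m$ into stretches, each ending with a refresh except possibly the last. Consider a stretch with frozen matrix $B$ and final running matrix $V$, and put $\ell=\log\det(B^{-1}V)$. Its contribution to the sum is $\mathrm{trace}(B^{-1}V)-d$. If it does not end with a refresh, this is at most $c_m\ell$.

Suppose it ends with a refresh. The eigenvalues of $B^{-1}V$ are at least 1, and $\lambda-1\le c_m\log\lambda$ for $\lambda\in[1,c_m]$. So (2) forces some eigenvalue above $c_m$, and $\ell>\log c_m\ge1$. Condition (2) failed before the last round of the stretch, and that round contributes at most 1. The contribution is therefore at most $c_m\ell+1\le2c_m\ell$.

The values of $\ell$ sum to the final $\log\det V_m$, which is at most $d\log(\mathrm{trace}(V_m)/d)\le\Gamma$. Both claims follow. □

*Proof of Lemma 3.3.* We show by induction on $t$ that $(V_i,B_i)$ for $i\ge m$ and $(y_i,\hat\mu_i)$ for $i>m$ are $\mathcal G_m$-measurable. If $J_t<m$, none of them changes.

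If $J_t=i\ge m$, then by A4 the arm $x_t$ is a fixed function of $\hat\mu_{i+1}$, $B_i$ and $Z_t$. Hence $x_t$, the new $V_i$, the outcome of (2) and the new $B_i$ are measurable. If also $i>m$, then $r_t$ is measurable, and so are the new $y_i$ and $\hat\mu_i$. This completes the induction.

Given $\mathcal G_m$, the $\omega_t$ with $J_t=m$ are independent and keep their original laws. The corresponding arms are fixed, so A3 gives the second claim. □

*Proof of Lemma 4.2.* By Lemma 3.2 there are at most $\Gamma\sum_m(4/5)^m=5\Gamma$ refreshes. The expected number of phases drawn is at most $\sum_m\min\{1,Tp_m\}$. This is $O(\log\log T)$ because $p_m\le\exp(4-4(5/4)^m)$. □

#### A.1.3 Proof of Theorem 4.1

The function (3) can be written as $h_t(v)=\max_{b\in\mathcal B_t}(b-b_t^*)^T(\mu+v)$. It is convex and 2-Lipschitz, with $h_t\ge0$ and $h_t(0)=0$. In particular,
$$h_t(v/\gamma)\le h_t(v)/\gamma\quad\text{for }\gamma\ge1.\tag{4}$$
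For every $m$ and $t$, whether or not $J_t=m$, define
$$\varepsilon_m(t)=\hat\mu_m(t)-\mu,\qquad g_m(t)=4\sigma\gamma_mB_m(t)^{-1/2}Z_t.$$
Let $a_m(t)$ be the maximizer of $b^T(\mu+\varepsilon_{m+1}(t)+g_m(t))$ over $\mathcal B_t$. Then $x_t=a_{J_t}(t)$, and $J_t$ is independent of all the $a_m(t)$ and $B_m(t)$. Put
$$G_m=\sum_{t=1}^T\mathbb E\big[(a_m(t)-b_t^*)^Tg_m(t)\big],\qquad D_m=\sum_{t=1}^T\mathbb E\big[h_t(2\varepsilon_m(t))+h_t(-2\varepsilon_m(t))\big].$$

**Step 1: the cost of exploration.** Let $W_t$ be the supremum of $|b^TB_m(t)^{-1/2}Z_t|/\|b\|_{B_m(t)^{-1}}$ over the nonzero $b\in\mathcal B_t$, or 0 if there are none. Then $W_t\le\|Z_t\|_2$. Given the past, each ratio is the absolute value of a standard Gaussian, so $\mathbb P(W_t^2>x)\le Ke^{-x/2}$. Together these give $\mathbb EW_t^2\le L$.

The independence of $J_t$ and Lemma 3.2 give
$$\sum_t\mathbb E\|a_m(t)\|^2_{B_m(t)^{-1}}=\frac1{p_m}\mathbb E\sum_{t:J_t=m}\|x_t\|^2_{B_m(t)^{-1}}\le u_m^2\Gamma.$$
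Also $\mathbb E[b_t^{*T}g_m(t)]=0$. With $S=4\sigma\sqrt{TL\Gamma}$, the Cauchy–Schwarz inequality yields
$$G_m\le4\sigma\gamma_m\sum_t\mathbb E\big[W_t\|a_m(t)\|_{B_m(t)^{-1}}\big]\le\gamma_mu_mS=u_{m+1}S.\tag{5}$$

**Step 2: two deterministic inequalities.** Fix $m$ and $t$. Abbreviate $a=a_m(t)$, $g=g_m(t)$ and $\varepsilon=\varepsilon_{m+1}(t)$. By the choice of $a$,
$$h_t(\varepsilon+g)=(a-b_t^*)^T(\mu+\varepsilon+g)\le h_t(\varepsilon)+(a-b_t^*)^Tg.$$
Convexity gives $2h_t(g/2)\le h_t(\varepsilon+g)+h_t(-\varepsilon)$. Combining these with (4),
$$2h_t(g/2)\le(a-b_t^*)^Tg+\tfrac12\big[h_t(2\varepsilon)+h_t(-2\varepsilon)\big].\tag{6}$$
Moreover,
$$0\le2h_t(\varepsilon+g)=-\Delta_t(a)+(a-b_t^*)^T(\mu+2\varepsilon)+2(a-b_t^*)^Tg.$$
The middle term is at most $h_t(2\varepsilon)$, so
$$\Delta_t(a)\le2(a-b_t^*)^Tg+h_t(2\varepsilon).\tag{7}$$

**Step 3: the recursion.** By Lemma 3.3, we may apply Lemma 3.1 to $\hat\mu_m(t)$ conditionally on $\mathcal G_m$, with the function $v\mapsto h_t(2v)$. After taking expectations, $Z_t$ can serve as the Gaussian vector because it is independent of $B_m(t)$. Hence
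$$D_m\le2\sum_t\mathbb E\,h_t\big(2\sigma B_m(t)^{-1/2}Z_t\big)\le\frac2{\gamma_m}\sum_t\mathbb E\,h_t\big(g_m(t)/2\big),\tag{8}$$
where the second inequality is (4). By (6), $\gamma_mD_m\le G_m+D_{m+1}/2$. Divide by $u_{m+1}=\gamma_mu_m$ and use (5):
$$\frac{D_m}{u_m}\le S+\frac12\cdot\frac{D_{m+1}}{u_{m+1}}.$$
The first inequality of (8) shows that $D_m\le8\sigma T\sqrt d$, so $\sup_mD_m/u_m$ is finite. Taking suprema on both sides gives $D_m\le2u_mS$ for all $m$.

**Step 4: the regret.** By (7), (5) and (1),
$$\mathbb ER(T)=\sum_mp_m\sum_t\mathbb E\Delta_t(a_m(t))\le\sum_mp_m(2G_m+D_{m+1})\le4S\sum_mp_mu_{m+1}\le92S.\qquad\square$$

#### A.1.4 Proof of Theorem 4.3

Write $w_{m,t}(b)=\|b\|_{B_m(t)^{-1}}$. Let $a_m(t)$ be the arm that RP-UCB would pull if $J_t=m$.

Given $\mathcal G_m$, the variable $b^T(\hat\mu_m(t)-\mu)$ is an $Rw_{m,t}(b)$-sub-Gaussian term plus a bias of size at most $w_{m,t}(b)$. So the inequality
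$$|b^T(\hat\mu_m(t)-\mu)|\le\beta_tw_{m,t}(b)\tag{9}$$
fails with conditional probability at most $\delta/(2Kt^3)$. It cannot fail unless phase $m$ was drawn before time $t$, and fewer than $t$ phases were. Thus (9) holds for all $t$, $m$ and $b\in\mathcal B_t$ with probability at least $1-\delta$. We work on this event.

Define
$$D_m(t)=\max_{b\in\mathcal B_t}\{2\beta_tw_{m,t}(b)-\Delta_t(b)\}\in[0,2\beta_t],\qquad G_m(t)=4\gamma_m\beta_tw_{m,t}(a_m(t)).$$
By (9), the error of phase $m+1$ at any arm $b$ is at most $(D_{m+1}(t)+\Delta_t(b))/2$. Comparing the indices of $b$ and $a_m(t)$ gives
$$4\gamma_m\beta_tw_{m,t}(b)-\tfrac32\Delta_t(b)+\tfrac12\Delta_t(a_m(t))\le G_m(t)+D_{m+1}(t).$$
First use $2\gamma_m\ge3/2$ and maximize over $b$. Then take $b=b_t^*$. These two choices give
$$2\gamma_mD_m(t)\le G_m(t)+D_{m+1}(t),\qquad\Delta_t(a_m(t))\le2G_m(t)+2D_{m+1}(t).\tag{10}$$

Let $\Gamma'=\Gamma+\log(2/\delta)$. Apply the first part of Lemma A.1.2 to $X_t=1\{J_t=m\}w_{m,t}(a_m(t))^2$ at level $\delta2^{-m-1}$. By Lemma 3.2 and $m+1\le c_m$, with probability at least $1-\delta$, for all $m$ and $T$,
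$$p_m\sum_{t\le T}w_{m,t}(a_m(t))^2\le4c_m\Gamma'.$$
By Cauchy–Schwarz, $\sum_{t\le T}G_m(t)\le u_{m+1}S'$ with $S'=4\beta_T\sqrt{2T\Gamma'}$.

As in Step 3 above, the first part of (10) gives $\sum_{t\le T}D_m(t)\le u_mS'$. The second part and (1) give $\sum_{t\le T}\sum_mp_m\Delta_t(a_m(t))\le92S'$.

Finally, apply the second part of Lemma A.1.2 to $X_t=\Delta_t(x_t)/2$. Outside a further event of probability $\delta$, we get $R(T)\le184S'+2\log(1/\delta)$ for all $T$. □

#### A.1.5 Proof of Theorem 5.1

We hide a good arm behind a fixed set of arms. Hiding a spike from an oracle is a classical device in convex geometry (see Brieden et al., 2001). Jin (2026) also aligns a good arm with the current estimation error.

**The visible arms.** For each set of $k$ coordinates, take a $\frac12$-net of at most $5^k$ points on the unit sphere of those coordinates. Let $\mathcal N$ be the union of these nets, scaled by $k^{-1/2}$. Then $|\mathcal N|\le(5ed/k)^k$. The $k$ largest coordinates of any $v$, in absolute value, have norm at least $\sqrt{k/d}\,\|v\|_2$. Hence
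$$\max_{b\in\mathcal N}b^Tv\ge\frac{\|v\|_2}{2\sqrt d}.\tag{11}$$

**The hidden arm.** Let $\nu^2=dk/T$, and define
$$\Sigma_t=\Big(\nu^{-2}I_d+\sum_{\tau<t}x_\tau x_\tau^T\Big)^{-1},\qquad\bar\mu_t=\Sigma_t\sum_{\tau<t}x_\tau r_\tau,\qquad\xi_t=\frac{\mu-\bar\mu_t}{\nu\sqrt{8d\Lambda}}.$$
The adversary offers $\mathcal N\cup\{\xi_t\}$ if $\|\xi_t\|_2\le1$, and $\mathcal N$ otherwise. The oracle breaks ties by a fixed order on $\mathcal N$, with $\xi_t$ last.

**A reference run.** Draw $\mu\sim N(0,\nu^2I_d)$ and run the algorithm with $\mathcal B_t=\mathcal N$ throughout. All quantities below refer to this run. Given the algorithm's seed and the history before time $t$, the queries of round $t$ are fixed. Under the same conditioning, $\mu-\bar\mu_t\sim N(0,\Sigma_t)$ with $\Sigma_t\preceq\nu^2I_d$.

Let $E$ be the union of the following three events.

- Some nonzero query $v$ at some time $t$ has $v^T\xi_t\ge\|v\|_2/(2\sqrt d)$. The conditional variance of $v^T\xi_t$ is at most $\|v\|_2^2/(8d\Lambda)$, so this has probability at most $QTe^{-\Lambda}=1/200$.
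- Some $\|\xi_t\|_2$ exceeds 1. This has probability at most $T\,\mathbb P(\chi_d^2>8d\Lambda)\le T2^{d/2}e^{-2d\Lambda}\le1/200$.
- $\|\mu\|_2>1$. By Markov's inequality this has probability at most $d\nu^2\le1/200$.

Outside $E$ the instance satisfies A2. By (11) and induction over the queries, the true run with the same seed and errors then coincides with the reference run. Regret is nonnegative, and so is $\max_{b\in\mathcal N}b^T\mu$. The worst-case expected regret is therefore at least
$$\sum_{t=1}^T\Big(\mathbb E[\xi_t^T\mu\,1_{E^c}]-\mathbb E\max_{b\in\mathcal N}b^T\mu\Big).\tag{12}$$

**The value of the hidden arm.** We have $\mathrm{trace}(\Sigma_t^{-1})\le d/\nu^2+T/k=2d/\nu^2$. Since $\mathrm{trace}(\Sigma_t)\,\mathrm{trace}(\Sigma_t^{-1})\ge d^2$,
$$\mathbb E[(\mu-\bar\mu_t)^T\mu]=\mathbb E\,\mathrm{trace}(\Sigma_t)\ge d\nu^2/2.$$
Both $\mathbb E\|\mu\|_2^4$ and $\mathbb E\|\mu-\bar\mu_t\|_2^4$ are at most $3d^2\nu^4$. By Cauchy–Schwarz, the event $E$ contributes at most $d\nu^2\sqrt{3\,\mathbb P(E)}\le d\nu^2/4$ to this expectation. Thus
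$$\mathbb E[\xi_t^T\mu\,1_{E^c}]\ge\nu\sqrt{d/(128\Lambda)}.$$

The Gaussian maximal inequality gives
$$\mathbb E\max_{b\in\mathcal N}b^T\mu\le\nu\sqrt{2\log|\mathcal N|/k}\le\nu\sqrt{2\log(14d)}.$$
By the assumption on $d$, this is at most half of the previous bound. So (12) is at least $T\nu\sqrt{d/(512\Lambda)}=d\sqrt{kT/(512\Lambda)}$. □

#### A.1.6 Proof of Theorem 5.2

Let $n=\lceil T^{2/3}\rceil$ and split time into blocks of $n$ rounds. Successive blocks offer $\{\mathbf e_k,-\mathbf e_k\}$, where $\mathbf e_k$ is a standard basis vector and $k$ cycles through $1,2,3,4$. Let $\mu=\Delta s$, where $s$ is uniform on $\{-1,1\}^4$ and $\Delta\le1/2$ is chosen below.

Both arms give the same matrix $x_tx_t^T$. So the phases are a function of the seed alone, and this function does not depend on $\Delta$. By the symmetry of the noise, $x_tr_t=(\mu_k+\eta_t')\mathbf e_k$, where the $\eta'_t$ are i.i.d. $N(0,1)$ and independent of $s$ and the seed.

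Let $n_t$ be the number of rounds in the preceding phase that have the same coordinate as round $t$. Given the seed, the algorithm errs at time $t$ with probability at least $\Phi(-\Delta\sqrt{n_t})$, where $\Phi$ is the standard normal distribution function. Each error costs $2\Delta$.

Suppose first that, with probability at least $1/2$, all phases have length at most $2n$. On that event $n_t\le n$ for all $t$. With $\Delta=1/(2\sqrt n)$, the expected regret is at least $T\,\Phi(-1/2)/(2\sqrt n)\ge T^{2/3}/10$.

Otherwise, with probability at least $1/2$ there is a first phase longer than $2n$. It contains a full block that starts fewer than $n$ rounds after the phase does. The preceding phase, if any, has length at most $2n$, so it lies within the three blocks before that one. Hence $n_t=0$ throughout the full block. With $\Delta=1/2$, the expected regret is at least $n/4$.

In either case some value of $s$ attains the average. □

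#### A.1.7 Proof of Theorem 5.3

We use a binary-search instance of the kind introduced by Li et al. (2019) and Ruan et al. (2021). Choose $\rho\ge3$ with $\rho/(125\sqrt{\log\rho})>A$, and set
$$\ell=\Big\lfloor\frac{\log T}{8\log\rho}\Big\rfloor,\qquad P=(d-1)\ell,\qquad n=\lfloor T/P\rfloor,\qquad\Delta=\frac\rho{3\sqrt n}.$$
For $T_0$ large, $P\ge d\log T/(32\log\rho)$ and $n\ge T/(2P)$.

Draw independent uniform signs $s_{k,l}$ for $1\le k<d$ and $1\le l\le\ell$. Let $\theta_{k,l}=\sum_{i\le l}s_{k,i}\rho^{-i}$ and $\mu=(\theta_{1,\ell},\dots,\theta_{d-1,\ell},1)/\sqrt d$, so that $\|\mu\|_2\le1$. There are $P$ stages $(k,l)$ of $n$ rounds each, in lexicographic order. Stage $(k,l)$ offers
$$\pm\Delta\sqrt d\,\rho^l(\mathbf e_k-\theta_{k,l-1}\mathbf e_d).$$
Any remaining rounds offer zero vectors. Since $d^2\le T^{2/3}$, the arms have norm at most $2\Delta\sqrt d\rho^\ell\le\rho\sqrt{2\log T}\,T^{-1/24}$. This is at most 1 for $T_0$ large.

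The plus arm of stage $(k,l)$ has mean $\Delta\sum_{i\ge l}s_{k,i}\rho^{l-i}$. This has sign $s_{k,l}$ and absolute value at least $\Delta/2$. A wrong pull therefore costs at least $\Delta$.

Flipping $s_{k,l}$ leaves all arm sets up to and including stage $(k,l)$ unchanged. Among earlier rewards it affects only the stages $(k,i)$ with $i<l$, whose means move by $2\Delta\rho^{i-l}$. The Kullback–Leibler divergence between the two histories before the stage is at most $2n\Delta^2/(\rho^2-1)\le1/4$. By Pinsker's inequality, the policy used in the first round of the stage picks the wrong arm with average probability at least $0.3$.

Couple the pulls of the stage with $n$ independent draws from that policy, so that they agree unless a switch occurs later in the stage. The expected number of wrong pulls is then at least $n(0.3-\mathbb P(\text{a switch in the stage}))$. If $M$ is the total number of switches, summing over the stages gives
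$$\mathbb ER(T)\ge n\Delta\,(0.3P-\mathbb EM).$$
If $\mathbb EM\le P/10$, the right side is at least
$$\frac{\rho P\sqrt n}{15}\ge\frac{\rho\sqrt{PT}}{22}\ge\frac\rho{125\sqrt{\log\rho}}\sqrt{dT\log T}>A\sqrt{dT\log T},$$
which contradicts the assumption. Hence, for some choice of signs, the expected number of switches exceeds $P/10\ge d\log T/(320\log\rho)$. □
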